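# Persistent Swapping and Chaos in LLM Inference with KV Cache Memory Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The key-value (KV) cache of a large language model (LLM) request grows during service, so a batch that fits in GPU memory now may not fit one step later. Nie, Si and Zhou (2026) derive stability conditions for this system by letting the excess be swapped to the CPU for free, on the grounds that swapping is rare. We ask whether swapping does become rare in their model as the memory $M$ grows. In general, it does not.

Suppose that a request's expected memory at the last possible step exceeds its expected memory at the first step, as happens when a long output cap is reached often enough. Under heavy load and a mild nondegeneracy condition, first-come-first-served scheduling then leaves requests swapped out in at least a fraction $p_*-o(1)$ of all slots. The constant $p_*>0$ is explicit and tends to $1/2$ for long capped outputs. The bound holds for the stochastic system, including at arrival rates where it is stable. For increasing memory profiles, we also prove that the large-memory dynamics are chaotic, and that almost no trajectory approaches a cycle.

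## 1 Introduction

LLM services generate responses one token at a time, for many requests at once. To avoid repeating work, the server keeps a KV cache for each request. The cache gains an entry with every token, so GPU memory limits how many requests can advance together.

Nie, Si and Zhou (2026) turn this limit into a stability condition. Suppose that memory holds $M$ tokens, a batch takes $\bar b$ seconds, and a request uses $G$ token-slots of memory on average. They show that the service rate is $\mu=M/(\bar bG)$, up to a relative error of order $1/M$. Their scheduler admits a prompt whenever it fits. When the admitted requests outgrow the memory, some of them move to the CPU at no cost and later resume.

Their argument counts memory used over time, so it does not reveal how often these moves occur. One might expect a large batch to settle into a steady mix of ages, in which completions release memory faster than growth consumes it. Swapping would then vanish as $M\to\infty$, and ignoring its cost would be harmless.

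In this paper, we show that this expectation fails for a natural class of workloads. Let $w_j$ be the expected memory of a request at step $j$, counting finished requests as zero, and let $\ell$ be the last possible step. We make three contributions.

1. **Persistent Swapping.** If $w_\ell>w_0$, the swap frequency under heavy load has an explicit positive lower bound that does not vanish as $M$ grows. The bound depends only on $w_0$, $w_\ell$ and $G$.
2. **Rare Swapping.** For a class of profiles with $w_\ell<w_0$, swapping is exponentially rare even in overload. This class contains ratios $w_\ell/w_0$ arbitrarily close to one, so the threshold in the first result cannot be lowered.
3. **Chaos.** For increasing profiles, an iterate of the large-memory dynamics expands every direction. Almost every trajectory has a limiting distribution with a density.

Section 2 reviews earlier work, and Section 3 gives the model. Section 4 states the results, and Section 5 evaluates them on examples. Section 6 discusses their scope. Complete proofs are in Appendix A.

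## 2 Literature Review

**Queueing and LLM Inference.** Li et al. (2025) prove that work-conserving policies are throughput-optimal under a token budget. Jaillet et al. (2025) study online scheduling with growing caches. Our model is that of Nie et al. (2026), and swapping is one of the preemption mechanisms of vLLM (Kwon et al., 2023). Dong and Cao (2026) control overflow by limiting the admission rate. Ni and Tripathi (2026) analyze preemption costs when one request is served at a time.

**Dynamics of Continuous Batching.** The closest work is Ao et al. (2026), in which an evicted request loses its cache and restarts. They identify the linear recursion that governs admissions between evictions. For identical requests, they prove that its equilibrium is unstable and that almost every fluid trajectory converges to a single limit cycle. They also give a local stability criterion for two request classes. These theorems concern a deterministic fluid model, and the stochastic system is examined numerically.

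Our results differ in two ways. First, letting requests resume changes the long-run behavior from a limit cycle to chaos. Second, we bound the swap frequency of the integer-valued system with random lengths, over an infinite horizon. Instability of the equilibrium does not give such a bound, because a trajectory could return near the equilibrium and stay there for a time that grows with $M$. We know of no earlier result of either kind.

**Expanding Maps and Entropy.** Chase et al. (1993) found chaos in switched flow systems. Invariant densities for piecewise expanding maps were constructed by Lasota and Yorke (1973) on the interval, and by Tsujii (2001) for piecewise linear maps in any dimension. Balancing volume expansion against entropy is a standard idea in dynamical large deviations (Young, 1990) and in data-rate theorems for control (Nair and Evans, 2004). We use this idea too. However, small noise can destroy an invariant density (Keller, 1982), so we apply it directly to the stochastic system through a backward counting argument.

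## 3 Model

One GPU has memory for $M$ tokens and processes one batch per slot. Request $i$ has type $\theta_i=(s_i,o_i)$, where $s_i\ge1$ is its prompt length and $o_i\ge1$ is its output length. Types are i.i.d. with a fixed distribution of finite support. Write $L=\max(s+o)$ and $\delta=L/M$, and assume $M\ge2L$.

**Prompt Processing.** A prompt is processed in $n=\lceil s/\hat s\rceil$ chunks of size at most $\hat s$, followed by $o$ decode steps. Step $j\ge0$ needs memory

$$
m_j(s,o)=\begin{cases}\min\{(j+1)\hat s,\ s\},&j<n,\\ s+j+1-n,&n\le j<n+o,\\ 0,&j\ge n+o.\end{cases}
$$

When $\hat s$ divides $s$, these are the memory requirements of Nie et al. Let $\ell=\max(n+o)-1\ge1$. The *memory profile* and its sum are

$$
w_j=\mathbb E[m_j]>0\quad(0\le j\le\ell),\qquad G=\sum_{j=0}^{\ell}w_j .
$$

**Scheduling and Swapping.** We use first-come-first-served (FCFS) continuous batching. In each slot, after that slot's arrivals, the server scans the unfinished requests in arrival order. It adds them to the batch until it meets one that does not fit. If it meets one, that request is *blocked* and the slot is *backlogged*.

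A started, unfinished request outside the batch is *swapped out*, and it keeps its progress. A *swap slot* is a slot in which some request is swapped out.

The lower and upper *frequencies* of a set $S$ of slots are the limit inferior and limit superior of $|S\cap[1,t]|/t$. We write $\underline f$ and $\overline f$ for the lower and upper frequencies of swap slots. We write $\beta$ for the upper frequency of slots that are not backlogged.

**Arrival Rates.** A backlogged slot uses more than $M(1-\delta)$ tokens, which is the property behind the stability proof of Nie et al. Thus, with i.i.d. arrival counts of mean $\lambda\bar b$ that are independent of the types, the system is stable for $\lambda<\mu(1-\delta)$ and overloaded for $\lambda>\mu$. By *heavy load* we mean either of the following cases.

- **(H1)** $\lambda>\mu$.
- **(H2)** Arrivals are Poisson and $\lambda=\mu(1-M^{-\alpha})$ for a fixed $\alpha\in(1/2,1)$. This system is stable for large $M$.

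**Assumption 3.1.** Some type $(s,o)$ in the support needs $\ell+1$ steps, and at least one of $(s,o-1)$ and $(s-1,o)$ is also in the support.

Constants denoted by $B$ and $c$ are positive and independent of $M$. They may change between statements.

## 4 The Persistent and Rare Swapping Conditions

Let $H(p)=-p\ln p-(1-p)\ln(1-p)$. When $w_\ell>w_0$, define $p_*\in(0,1-w_0/G)$ by

$$
H(p_*)+p_*\ln\frac{G-w_0}{w_0}=\ln\frac{w_\ell}{w_0}. \tag{1}
$$

On this interval the left side increases from $0$ to $\ln(G/w_0)$, so $p_*$ exists and is unique.

**Theorem 4.1.** *Suppose that Assumption 3.1 holds and $w_\ell>w_0$. For every $p\in(0,p_*)$ there are $B$ and $M_0$ such that, for $M\ge M_0$, almost surely, every arrival sequence satisfies*

$$
\underline f\ \ge\ p-B\beta\ln M .
$$

The arrival times here may even be chosen with knowledge of all request lengths.

*Proof Sketch.* In each backlogged slot, record the number $k_t$ of steps that the blocked request has completed. Swap slots are those with $k_t\ge1$. We count histories backward from a given state. One backward step with $k_t=k$ has about $w_k/w_\ell$ predecessors on average, so a slot without swapping contributes the factor $w_0/w_\ell<1$. Below the frequency $p_*$, there are too few sequences $(k_t)$ to make up for these factors. ∎

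**Corollary 4.2.** *Under the hypotheses of Theorem 4.1 and either (H1) or (H2), $\underline f\ge p$ almost surely for all large $M$. If, in addition, $W(\zeta)=\sum_jw_j\zeta^j$ has no zero on the unit circle, then the long-run average number of swapped-out requests is at least $cM$.*

In the second case, the CPU holds an amount of KV cache proportional to $M$ on average.

Theorem 4.1 also shows that the cost of swapping cannot always be ignored. Suppose that a swap slot takes $(1+\kappa)\bar b$ seconds for some $\kappa>0$. Under a permanent backlog, the processing rate is then at most $\mu/(1+\kappa p)$. This relative loss does not vanish with $\delta$.

Assumption 3.1 cannot simply be removed. Let all requests be identical and let $M=aG$ for an integer $a$. Send $a$ requests in each of the first $\ell$ slots, and keep a backlog afterwards. The server then admits exactly $a$ requests in every slot and never swaps.

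The next theorem gives workloads for which swapping is rare.

**Theorem 4.3.** *Suppose that $\ell\ge2$, $w_1>\dots>w_\ell$ and $w_\ell<w_0$. Put*

$$
\gamma=\max_{1\le j<\ell}\frac{w_{j+1}}{w_j},\qquad d=\Big(1-\frac{w_\ell}{w_0}\Big)\min_{0\le j<\ell}\frac{w_{j+1}}{w_j}.
$$

*If $w_1/w_0\le1+(1-\gamma)d$, then almost surely every arrival sequence satisfies $\overline f\le B(\beta+e^{-cM})$. In particular, $\overline f\le Be^{-cM}$ under (H1).*

For example, take $s=\hat s$ and $o\in\{1,2\}$ with $\mathbb P(o=2)=q\in(0,1)$. The profile is $(s,\ s+1,\ q(s+2))$. For large $s$, both Assumption 3.1 and the hypotheses of Theorem 4.3 hold, and $w_\ell/w_0\to q$. So the condition $w_\ell/w_0>1$ in Theorem 4.1 cannot be relaxed to any smaller constant.

Finally, we describe the backlogged system on the scale of $M$. Let $Mx_j$ be the number of requests that have been offered exactly $j$ steps, including those that finished early. For $x\in[0,1]^\ell$, let $k(x)$ be the least $k\ge0$ with $\sum_{j>k}w_jx_j\le1$. Serving the oldest requests first gives the service vector $y=y(x)$:

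$$
y_j=x_j\ \ (j>k),\qquad y_k=\frac{1-\sum_{j>k}w_jx_j}{w_k},\qquad y_j=0\ \ (j<k).
$$

The *fluid map* is

$$
F(x)_j=x_j-y_j+y_{j-1},\qquad1\le j\le\ell .
$$

It is a continuous, piecewise affine map of the cube into itself. Swapping occurs when $Q(x):=\sum_{j\ge1}w_jx_j$ exceeds $1$. Lemma A.4 shows that the stochastic system follows $F$ from one backlogged slot to the next.

**Theorem 4.4.** *Suppose that $w_0\le\dots\le w_{\ell-1}<w_\ell$.*

1. *Some iterate of $F$ expands all distances by a factor greater than one on each of its affine pieces.*
2. *There are finitely many absolutely continuous ergodic probability measures such that the empirical distribution of Lebesgue-almost every orbit converges to one of them. In particular, almost no orbit approaches a fixed point or a cycle.*
3. *Each of these measures gives mass at least $p_*$ to the set $\{Q>1\}$.*

*Proof Sketch.* In cumulative coordinates, each backward step of $F$ replaces one coordinate by a convex combination of coordinates, minus a constant. After a bounded number of steps, every coordinate has been replaced. The backward dynamics therefore contract, and the forward dynamics expand. ∎

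The theorem covers every workload of identical requests, the case in which restarting leads to a limit cycle (Ao et al., 2026).

## 5 Numerical Examples

This section evaluates the formulas above. It reports no GPU measurements.

### 5.1 One Decode Step

For $\ell=1$, put $u=w_1x_1$ and $\rho=w_1/w_0$. The fluid map is the skew tent map

$$
u\mapsto\begin{cases}\rho(1-u),&u\le1,\\ u-1,&u>1.\end{cases}
$$

Restarting would replace the second branch by $0$, which merges all overflowing trajectories. Swapping keeps them apart. For $\rho=2$, the invariant density is $2/3$ on $[0,1]$ and $1/3$ on $[1,2]$. The fluid swap frequency is therefore $1/3$, while (1) gives $p_*\approx0.227$.

### 5.2 Capped Outputs

Let $\hat s=512$, and let prompts be uniform on $\{1,\dots,511\}$ and independent of outputs. Then $w_j=(256+j)\,\mathbb P(o\ge j)$.

| Output length | $w_\ell/w_0$ | $G/w_0$ | Behavior in overload as $M\to\infty$ |
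|---|---|---|---|
| Always 1024 | $5$ | $3075$ | $p_*>0.14$; chaotic |
| Always 8192 | $33$ | $139281$ | $p_*>0.24$; chaotic |
| Geometric with mean 8192, capped at 8192 | $12.1$ | $7.4\times10^4$ | $p_*>0.17$ |
| Geometric with mean 100, capped at 1024 | $1.7\times10^{-4}$ | $140$ | swapping is exponentially rare |

More generally, fix any prompt distribution. Let independent outputs reach their cap $o_{\max}$ with probability bounded away from zero. Then $w_\ell$ has order $o_{\max}$ and $G$ has order $o_{\max}^2$. Equation (1) gives $p_*\to1/2$ as $o_{\max}\to\infty$.

## 6 Conclusion and Discussion

A large memory does not by itself make swapping rare. When $w_\ell>w_0$, FCFS under heavy load swaps in a fixed fraction of slots, even if the queue is stable. When the profile is increasing, the fluid dynamics are chaotic. The test $w_\ell>w_0$ uses only the length distribution that is already needed to compute $\mu$.

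**Scope and extensions.** Our limit fixes the workload and sends $M\to\infty$, and we do not estimate $M_0$. The synthetic experiments of Nie et al. admit about $0.12$ requests per slot, which is far from this limit. Theorems 4.1 and 4.3 also do not classify all profiles, and the uniform workloads of those experiments satisfy neither hypothesis.

Nie et al. mention physical memory above $M$ as a practical buffer. Such a buffer is outside their formal model and ours, and we do not treat schedulers that skip a blocked request. It remains open to find the exact swap frequency, and to decide whether the stochastic system's long-run distribution converges to a mixture of the measures in Theorem 4.4.

## Impact Statement

This work is theoretical. It may help operators recognize workloads for which capacity estimates should include host memory and the cost of swapping.

## References

- Ao, R., Dong, J., Luo, G., and Simchi-Levi, D. Service-induced congestion in memory-constrained LLM serving. arXiv:2606.15555, 2026.
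- Chase, C., Serrano, J., and Ramadge, P. J. Periodicity and chaos from switched flow systems: contrasting examples of discretely controlled continuous systems. *IEEE Trans. Automat. Control*, 38:70–83, 1993.
- Dong, Z. and Cao, J. Flow-controlled scheduling for LLM inference with provable stability guarantees. arXiv:2604.11001, 2026.
- Jaillet, P., et al. Online scheduling for LLM inference with KV cache constraints. arXiv:2502.07115, 2025.
- Keller, G. Stochastic stability in some chaotic dynamical systems. *Monatsh. Math.*, 94:313–333, 1982.
- Kwon, W., et al. Efficient memory management for large language model serving with PagedAttention. *SOSP*, 2023.
- Lasota, A. and Yorke, J. A. On the existence of invariant measures for piecewise monotonic transformations. *Trans. Amer. Math. Soc.*, 186:481–488, 1973.
- Li, Y., et al. Throughput-optimal scheduling algorithms for LLM inference and AI agents. arXiv:2504.07347, 2025.
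- Nair, G. N. and Evans, R. J. Stabilizability of stochastic linear systems with finite feedback data rates. *SIAM J. Control Optim.*, 43:413–436, 2004.
- Ni, J. and Tripathi, V. Queuing for inference: dynamic memory footprints and costly preemption. arXiv:2610.33923, 2026.
- Nie, C., Si, N., and Zhou, Z. A queueing-theoretic framework for stability analysis of LLM inference with KV cache memory constraints. *ICML*, 2026. arXiv:2605.04595.
- Tsujii, M. Absolutely continuous invariant measures for expanding piecewise linear maps. *Invent. Math.*, 143:349–373, 2001.
- Young, L.-S. Large deviations in dynamical systems. *Trans. Amer. Math. Soc.*, 318:525–543, 1990.

## A Proofs of the Results in Section 4

### A.1 Frontiers

Number the requests in arrival order. In a backlogged slot $t$, let $K_t+1$ be the index of the blocked request. In any other slot, let $K_t$ be the number of arrivals so far. The batch consists of the unfinished requests with index at most $K_t$.

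For $0\le j\le\ell$, let the *frontier* $C_j(t)$ be the $(j+1)$-th largest of $K_1,\dots,K_t$, or $0$ if $t\le j$. By the end of slot $t$, request $i$ has been offered step $j$ exactly when $i\le C_j(t)$. A step offered to a finished request uses no memory. All requests up to $C_\ell(t-1)$ finish before slot $t$, so $K_t\ge C_\ell(t-1)$.

Put $k_t=\#\{j:C_j(t-1)>K_t\}\in\{0,\dots,\ell\}$. This is the number of steps completed by the blocked request, or $0$ if there is none. Hence $t$ is a swap slot exactly when $k_t\ge1$. Each slot inserts $K_t$ at position $k_t$ and removes the last frontier:

$$
C_j(t)=\begin{cases}C_j(t-1),&j<k_t,\\ K_t,&j=k_t,\\ C_{j-1}(t-1),&j>k_t.\end{cases} \tag{2}
$$

The memory used in slot $t$ is

$$
U_t=\sum_{j=0}^{\ell}\ \sum_{C_j(t-1)<i\le C_j(t)}m_j(\theta_i). \tag{3}
$$

In a backlogged slot,

$$
0\le M-U_t<m_{k_t}(\theta_{K_t+1}). \tag{4}
$$

At most $M$ requests start in one slot. So $K_t$ either exceeds $C_0(t-1)$ by at most $M$ or splits an existing gap. By induction,

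$$
0\le C_{j-1}(t)-C_j(t)\le M,\qquad0\le C_j(t)-C_j(t-1)\le M. \tag{5}
$$

Extend $(\theta_i)$ to an i.i.d. sequence indexed by $\mathbb Z$. A *run* with *itinerary* $(k_1,\dots,k_T)$ is any sequence of integer vectors $C(0),\dots,C(T)$ satisfying (2)–(5). Runs are defined by the types alone, without reference to arrival times. Any $T$ consecutive backlogged slots form a run.

**Lemma A.1.** *Let $N=2L(\ell+1)^2$.*

*(i) Over any period containing $N$ backlogged slots, and over any $N$ consecutive slots of a run, $C_\ell$ increases by at least $M$.*

*(ii) Let $\mathcal E$ be an event for $(\theta_i)$, and let $\mathcal E_a$ be the same event for $(\theta_{a+i})$. Almost surely, for every arrival sequence, the backlogged slots $t$ for which $\mathcal E_{C_\ell(t)}$ occurs have upper frequency at most $NM\,\mathbb P(\mathcal E)$.*

*Proof.* A slot satisfying (4) has $U_t\ge M/2$, so it increases $\sum_jC_j$ by at least $M/(2L)$. By (5),

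$$
(\ell+1)C_\ell\le\sum_jC_j\le(\ell+1)(C_\ell+\ell M).
$$

This gives (i). It follows that at most $N$ backlogged slots share one value of $C_\ell$. Since $0\le C_\ell(t)\le tM$, the number of slots up to $t$ counted in (ii) is at most $N\sum_{a=0}^{tM}\mathbf 1_{\mathcal E_a}$. The ergodic theorem gives (ii). ∎

### A.2 A Renewal Estimate

Let $h$ be the greatest common divisor of the values of $m_\ell$. Define

$$
Z_n=\sum_{i=1}^nm_\ell(\theta_i),\qquad A_n=\sum_{i=1}^nm_{\ell-1}(\theta_i),\qquad u_D(z,a)=\sum_{n\ge D}\mathbb P(Z_n=z,\ A_n=a).
$$

**Lemma A.2.** *Under Assumption 3.1:*

*(i) $\sum_au_0(z,a)\le1/\mathbb P(m_\ell>0)$ for all $z$.*

*(ii) $\sup_{z,a}u_D(z,a)\to0$ as $D\to\infty$.*

*(iii) $\limsup_{D\to\infty}\ \sup_{z,b}\ \sum_{a\equiv b\ (\mathrm{mod}\ h)}u_D(z,a)\le1/w_\ell$.*

*Proof.* The walk $Z_n$ is nondecreasing. It stays at each level it visits for a geometric time with mean $1/\mathbb P(m_\ell>0)$. This proves (i).

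Let $\hat u(z,\phi)=\sum_au_0(z,a)e^{\mathrm i\phi a}$. For $|\zeta|<1$,

$$
\sum_{z\ge0}\hat u(z,\phi)\zeta^z=\frac1{1-\mathbb E[\zeta^{m_\ell}e^{\mathrm i\phi m_{\ell-1}}]}.
$$

If the denominator vanishes at some $|\zeta|\le1$, then $\zeta^{m_\ell}e^{\mathrm i\phi m_{\ell-1}}=1$ for every type.

Let $\sigma=s+o$ for the type in Assumption 3.1. The pair $(m_{\ell-1},m_\ell)$ takes the value $(\sigma-1,\sigma)$. It also takes one of the values $(\sigma-1,0)$ and $(\sigma-2,\sigma-1)$. In the first case, a zero of the denominator forces $e^{\mathrm i\phi(\sigma-1)}=1$. In the second, it forces $\zeta e^{\mathrm i\phi}=1$, and then $\zeta=e^{\mathrm i\phi}=1$.

So whenever $e^{\mathrm i\phi(\sigma-1)}\ne1$, the rational function has no pole in the closed unit disc, and $\hat u(z,\phi)\to0$ as $z\to\infty$. Fourier inversion and bounded convergence give $\sup_au_0(z,a)\to0$.

Since $h$ divides $\sigma$, it is coprime to $\sigma-1$. Hence $\hat u(z,2\pi j/h)\to0$ for $0<j<h$. The lattice renewal theorem gives $\limsup_z\hat u(z,0)=h/w_\ell$. Fourier inversion modulo $h$ now yields

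$$
\limsup_{z\to\infty}\ \max_b\sum_{a\equiv b\ (\mathrm{mod}\ h)}u_0(z,a)\le1/w_\ell .
$$

Since $u_D\le u_0$, these limits handle all large $z$ in (ii) and (iii). For each of the finitely many remaining $z\ge0$, part (i) implies that $\sum_au_D(z,a)\to0$ as $D\to\infty$. ∎

### A.3 Counting Runs Backward

**Lemma A.3.** *Under Assumption 3.1, for every $\varepsilon>0$ there are $B$ and $M_0$ with the following property. For $M\ge M_0$, every $T$, every itinerary and every fixed vector $C(T)$, the expected number of runs with this itinerary and final vector is at most*

$$
B\prod_{t=1}^T(1+\varepsilon)\frac{w_{k_t}}{w_\ell}.
$$

*Proof.* **Step 1: fixing the unused memory.** First count the runs with prescribed values $r_t=M-U_t\in\{0,\dots,L-1\}$. Let $E_t=\{\theta:m_{k_t}(\theta)>r_t\}$ and $q_t=\mathbb P(E_t)$. We may assume that every $q_t$ is positive. Then $q_t\ge q_{\min}$, the smallest probability of a type in the support.

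Follow the frontiers as labelled objects under (2). The itinerary determines whether the frontier removed in slot $t$ was inserted in some slot $\tau\ge1$, and if so, which one. In that case $C_\ell(t-1)=K_\tau$, and we put $E'_t=E_\tau$. Otherwise, let $E'_t$ contain all types. Write $q'_t=\mathbb P(E'_t)$. At most $\ell+1$ inserted frontiers are never removed, so

$$
\prod_tq'_t\le q_{\min}^{-(\ell+1)}\prod_tq_t. \tag{6}
$$

**Step 2: one backward step.** Put $n_t=C_\ell(t)-C_\ell(t-1)$. By (2), $C(t)$ and $n_t$ determine $C(t-1)$. So a run is determined by $n_T,\dots,n_1$. Define

$$
z_t=M-r_t-\sum_{j=k_t}^{\ell-1}\ \sum_{C_{j+1}(t)<i\le C_j(t)}m_j(\theta_i).
$$

Every run satisfies three conditions at each $t$:

- (a) $\sum_{C_\ell(t-1)<i\le C_\ell(t)}m_\ell(\theta_i)=z_t$;
- (b) $\theta_{C_\ell(t-1)+1}\in E'_t$;
- (c) if $t\ge2$, then $h$ divides $z_{t-1}$.

Fix $n_T,\dots,n_{t+1}$, and condition on all types with index above $C_\ell(t)$. This determines $z_t$ and conditions (a)–(c) at all later times. Read the remaining types from right to left, starting at $C_\ell(t)$. Their partial sums form an independent copy of $(Z_n,A_n)$, and (a) says that $Z_{n_t}=z_t$.

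If $t\ge2$ and $k_{t-1}<\ell$, then $C_{\ell-1}(t-1)\ge C_\ell(t)$ gives

$$
z_{t-1}=Y-A_{n_t}, \tag{7}
$$

where $Y$ is determined by the conditioning. In this case put $h_t=1$. If $k_{t-1}=\ell$, then $z_{t-1}=M-r_{t-1}$. In this case, and for $t=1$, put $h_t=h$.

**Step 3: controlling short steps.** Lemma A.2(iii) is useful only for large $n_t$, so we introduce weights to handle small $n_t$. Take $\Lambda\ge1$ and integers $1\le D_0<\dots<D_N$, to be chosen below. Let $M\ge(N+L)(D_N+1)$.

Call $t$ *short* if $n_t<D_0$. Call $t\ge2$ a *drop* if, for some $1\le v\le N$,

$$
n_t\ge D_v\quad\text{and}\quad0\le z_{t-1}<LD_{v-1}.
$$

In a run, $0\le z_{t-1}\le Ln_{t-1}$. So if $t$ is not a drop, $n_t\ge D_v$ implies $n_{t-1}\ge D_{v-1}$. By Lemma A.1(i), any $N$ consecutive slots include one with $n_t\ge D_N$. Hence every short slot $t\le T-N$ is followed within $N$ slots by a drop, and

$$
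\#\text{short}\le N+N\cdot\#\text{drops}.
$$

Give slot $t$ the weight $\omega_t=\Lambda^{-1}$ if it is short, $\omega_t=\Lambda^N$ if it is a drop, and $\omega_t=1$ otherwise. Then every run satisfies

$$
\Lambda^N\prod_t\omega_t\ge1. \tag{8}
$$

**Step 4: the expected weight of one step.** Under the conditioning of Step 2, consider the sum of $\omega_t$ over all $n_t$ satisfying (a)–(c). Its expectation has three parts.

- Short steps contribute at most $1/(\Lambda\,\mathbb P(m_\ell>0))$, by Lemma A.2(i).
- Drops are impossible when $k_{t-1}=\ell$, because then $z_{t-1}>LD_N$. Otherwise, by (7), they contribute at most $\Lambda^N\sum_{v=1}^NLD_{v-1}\sup u_{D_v}$.
- For the other steps, condition on the type $\theta$ of the last request read. They contribute at most
$$
\sum_{\theta\in E'_t}\mathbb P(\theta)\sum_au_{D_0-1}\big(z_t-m_\ell(\theta),a\big).
$$
By (c) and (7), the inner sum runs over at most $h_t$ residue classes modulo $h$.

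Choose $\Lambda$ so that the first part is at most $\varepsilon q_{\min}/(4w_\ell)$. By Lemma A.2(iii), choose $D_0$ so that the third is at most $(1+\varepsilon/2)h_tq'_t/w_\ell$. By Lemma A.2(ii), choose $D_1,\dots,D_N$ in turn so that the second is at most $\varepsilon q_{\min}/(4w_\ell)$. These choices depend only on $\varepsilon$ and the type distribution. The total is at most $(1+\varepsilon)h_tq'_t/w_\ell$.

**Step 5: summation.** The weights and conditions at times after $t$ are determined by the conditioning in Step 2. We may therefore apply Step 4 successively for $t=1,\dots,T$. By (6) and (8), the expected number of runs with the prescribed $(r_t)$ is at most

$$
\Lambda^Nh\,q_{\min}^{-(\ell+1)}\prod_{t=1}^T(1+\varepsilon)\frac{h^{\mathbf 1\{k_t=\ell\}}\,\mathbb P(m_{k_t}>r_t)}{w_\ell}.
$$

Now sum over each $r_t$. If $k_t<\ell$, then $\sum_{r\ge0}\mathbb P(m_{k_t}>r)=w_{k_t}$. If $k_t=\ell$, condition (a) forces $r_t\equiv M\pmod h$. Since $h$ divides $m_\ell$, summing $h\,\mathbb P(m_\ell>r)$ over these $r$ gives $w_\ell$. ∎

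### A.4 Proof of Theorem 4.1

Fix $p'\in(p,p_*)$, and put $\xi=p'w_0/\big((1-p')(G-w_0)\big)<1$. Call an itinerary *quiet* if at most $p'T$ of its entries are nonzero. Then

$$
\sum_{\text{quiet}}\ \prod_{t=1}^T\frac{w_{k_t}}{w_\ell}\le\Big(\xi^{-p'}\,\frac{w_0+\xi(G-w_0)}{w_\ell}\Big)^T=e^{-2cT}, \tag{9}
$$

where, by (1),

$$
2c=\ln\frac{w_\ell}{w_0}-H(p')-p'\ln\frac{G-w_0}{w_0}>0.
$$

Let $\mathcal E$ be the event that some run with $C_\ell(T)=0$ has a quiet itinerary. By (5), there are at most $(M+1)^\ell$ possible final vectors. Lemma A.3 with $1+\varepsilon=e^c$ gives

$$
\mathbb P(\mathcal E)\le B(M+1)^\ell e^{-cT}.
$$

Take $T=\lceil(\ell+2)c^{-1}\ln M\rceil$, and consider the windows $(t-T,t]$. By Lemma A.1(ii), the windows that are entirely backlogged and quiet have upper frequency $O(1/M)$. The windows containing a slot that is not backlogged have upper frequency at most $T\beta$. Every other window contains more than $p'T$ swap slots. Averaging over windows gives

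$$
\underline f\ge p'\big(1-T\beta-O(1/M)\big),
$$

which proves the theorem. ∎

### A.5 Proof of Theorem 4.4

Represent $x$ by a vector $v\in\mathbb R^{\ell+1}$, defined up to an additive constant, with $x_j=v_{j-1}-v_j$. One step of $F$ sends $v$ to $v'=v+y$. This follows the insertion rule (2) with $k=k(x)$, and it increases $\sum_jw_jv_j$ by one. Since $v_0-v_\ell\le\ell$, every orbit satisfies

$$
v_\ell(n)>v_0(0)\qquad\text{for }n>2\ell G. \tag{10}
$$

To invert a step, delete $v'_k$ and append the last entry

$$
v_\ell=\frac1{w_\ell}\Big(w_kv'_k+\sum_{j>k}(w_j-w_{j-1})v'_j-1\Big). \tag{11}
$$

The linear part $S_k$ of this inverse fixes constant vectors, and $|\det S_k|=w_k/w_\ell$. So the branch $k$ of $F$ multiplies volume by $w_\ell/w_k$.

*Part 1.* Since the profile is nondecreasing, each $S_k$ is a stochastic matrix. In (11), the previous last entry $v'_\ell$ has weight at least $\chi=1-w_{\ell-1}/w_\ell>0$.

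Fix $n>2\ell G$, and invert $n$ steps of any orbit. By induction, the $i$-th appended entry puts weight at least $\chi^i$ on $v_\ell(n)$. By (10), all entries of $v(n)$ were inserted during these $n$ steps, so all of them are deleted during the inversion. Hence the product of the $n$ matrices is stochastic, and every entry of its last column is at least $\chi^n$.

Such a matrix contracts $\max_jv_j-\min_jv_j$ by the factor $1-\chi^n$. This quantity is a norm modulo constants, so every affine piece of $F^n$ expands it by at least $(1-\chi^n)^{-1}$. After replacing $n$ by a multiple, the pieces also expand Euclidean distances.

*Part 2.* We use the following theorem of Tsujii (2001). Suppose that a self-map of a bounded polyhedron is affine and strictly expanding on each piece of a finite polyhedral partition. Then it has finitely many absolutely continuous ergodic probability measures whose basins cover almost every point. Here the basin of a measure is the set of points whose empirical distributions converge weakly to it.

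Apply this theorem to $F^n$. For each resulting measure $\nu$, the average $n^{-1}\sum_{j<n}F^j_*\nu$ is invariant and ergodic for $F$. It is absolutely continuous because the branches of $F$ are invertible. Since $F$ is continuous, its basin contains the basin of $\nu$ under $F^n$. An orbit that approaches a cycle has an atomic limiting distribution, so such orbits form a null set.

*Part 3.* The points with a given itinerary $(k_1,\dots,k_T)$ are mapped affinely into the unit cube by $F^T$. Their volume is therefore at most $\prod_tw_{k_t}/w_\ell$. By (9) and the Borel–Cantelli lemma, almost every orbit visits $\{Q>1\}$ with lower frequency at least $p_*$. Absolute continuity and the ergodic theorem complete the proof. ∎

### A.6 The Fluid Approximation and Proof of Theorem 4.3

Put $X_j(t)=(C_{j-1}(t)-C_j(t))/M$. Call slot $t$ *$\eta$-regular* if it is backlogged and

$$
\Big|\sum_{i\in I}\big(m_j(\theta_i)-w_j\big)\Big|\le\eta M
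$$

for all $j$ and all integer intervals $I$ lying within distance $(\ell+1)M$ of $C_\ell(t)$.

**Lemma A.4.** *Fix $\eta>0$ and let $M\ge L/\eta$. Almost surely, for every arrival sequence, the slots that are not $\eta$-regular have upper frequency at most $\beta+Be^{-cM}$. In an $\eta$-regular slot,*

$$
X(t)=F(X(t-1))+O(\eta).
$$

*If the slot is also a swap slot, then $y_0(X(t-1))=O(\eta)$. The constants in $O(\eta)$ depend only on the profile.*

*Proof.* The frequency bound follows from Hoeffding's inequality, a union bound over $O(M^2)$ intervals, and Lemma A.1(ii).

Let $\tilde y_j=(C_j(t)-C_j(t-1))/M$ and $y=y(X(t-1))$. By (3) and (4), $\sum_jw_j\tilde y_j=1+O(\eta)$. Both vectors serve $X(t-1)$ oldest first, so one dominates the other in every coordinate. Therefore

$$
\sum_jw_j|\tilde y_j-y_j|=\Big|\sum_jw_j\tilde y_j-1\Big|=O(\eta).
$$

Finally, $X_j(t)=X_j(t-1)-\tilde y_j+\tilde y_{j-1}$, and $\tilde y_0=0$ in a swap slot. ∎

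*Proof of Theorem 4.3.* Along a fluid orbit, the top frontier $v_0$ advances by at most $1/w_0$ per step. Each of its past values remains a frontier until $v_\ell$ reaches it. So (10), which holds for every profile, implies that $x_\ell\le1/w_0$ after more than $2\ell G$ steps. From then on,

$$
Q(F(x))=\sum_{j\ge1}w_j(x_j-y_j)+\sum_{j<\ell}w_{j+1}y_j\ \ge\ (1-w_\ell y_\ell)\min_{j<\ell}\frac{w_{j+1}}{w_j}\ \ge\ d .
$$

If $Q(x)>1$, then $y_0=0$, and the same identity gives $Q(F(x))\le Q(x)-(1-\gamma)$. If $Q=Q(x)\in[d,1]$, it gives

$$
Q(F(x))\le\gamma Q+\frac{w_1}{w_0}(1-Q)\le\gamma Q+\big(1+(1-\gamma)Q\big)(1-Q)=1-(1-\gamma)Q^2 .
$$

Since $Q\le G$ on the cube, there is an $n$ such that $Q(F^n(x))\le1-(1-\gamma)d^2$ for all $x$. Thus $y_0(F^n(x))\ge(1-\gamma)d^2/w_0$.

Choose $\eta$ small. By Lemma A.4 and uniform continuity, the last of $n+1$ consecutive $\eta$-regular slots cannot be a swap slot. Hence $\overline f\le(n+1)(\beta+Be^{-cM})$ for large $M$, and smaller $M$ are covered by enlarging $B$. Under (H1) we have $\beta=0$, as shown next. ∎

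### A.7 Proof of Corollary 4.2

**Swap frequency.** A slot that is not backlogged has at most $M$ unfinished requests. Under (H1), the number of unfinished requests tends to infinity almost surely (Nie et al., 2026, Theorem 4.1). So $\beta=0$.

Under (H2), let $V(t)$ be the total remaining memory demand of the requests present. It is at most $M(\ell+1)L$ after a slot that is not backlogged. Each backlogged slot removes at least $M-L$ from it, while arrivals add $M-M^{1-\alpha}<M-L$ per slot on average. The strong law of large numbers gives $V(t)/t\to0$. Hence the average unused memory is $M^{1-\alpha}$, and the slots with more than $u$ unused tokens have upper frequency at most $M^{1-\alpha}/u$.

In a slot that is not backlogged, $U_t$ equals a quantity determined by the past plus the first-step memory of the new arrivals. The latter is compound Poisson with rate of order $M$, so its point probabilities are at most $B/\sqrt M$. By the martingale strong law, such slots with at most $u$ unused tokens have upper frequency at most $B(u+1)/\sqrt M$. Taking $u=M^{(3-2\alpha)/4}$ gives $\beta=O(M^{(1-2\alpha)/4})$.

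In both cases $\beta\ln M\to0$. Theorem 4.1, applied with a value between $p$ and $p_*$, gives $\underline f\ge p$.

**Number of swapped-out requests.** We claim that there are $\eta>0$ and $n$ with the following property for all $M\ge L/\eta$. If every slot $\tau\in[t-n,t+n]$ is $\eta$-regular and has $Q(X(\tau-1))\le1+(\ell+1)\eta$, then $t$ is not a swap slot.

Suppose not, and take counterexamples with $\eta\to0$ and $n\to\infty$. By compactness and Lemma A.4, we obtain a two-sided orbit $(x(\tau))_{\tau\in\mathbb Z}$ of $F$ with $Q\le1$ throughout and $y_0(x(0))=0$. Its admissions $a_\tau=y_0(x(\tau))$ are bounded and satisfy

$$
\sum_{j=0}^\ell w_ja_{\tau-j}=1\qquad(\tau\in\mathbb Z).
$$

Since $W$ has no zero on the unit circle, the only bounded solution is $a_\tau\equiv1/G$. This contradicts $a_0=0$ and proves the claim.

In an $\eta$-regular slot with $Q(X(\tau-1))>1+(\ell+1)\eta$, the started requests need more than $(1+\eta)M$ tokens. So at least $\eta M/L$ of them are swapped out. By the claim and Lemma A.4, such slots have lower frequency at least

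$$
\frac p{2n+1}-\beta-Be^{-cM}.
$$

This is bounded away from zero for large $M$, which completes the proof. ∎
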